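# Finite Width Is a Free Lunch: Exact Learning Curves Beyond the Neural Tangent Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel regression learns a fraction $\lambda/(\lambda+C)$ of an eigenfunction with eigenvalue $\lambda$, and these "learnabilities" add up to the number of training points. We find what replaces this theory for a finite network that learns features. For every $k\ge2$, we solve a two-layer network with a generic smooth activation, trained to zero loss by gradient flow on a parity of $d$ bits, when the sample size $n$ and the width $w$ are both $d^{k+o(1)}$. The network's error function converges to that of its neural tangent kernel (NTK) times an explicit scalar. Finite width multiplies the eigenvalue of a degree-$k$ target by a gain greater than one and leaves $C$ unchanged, so these parities improve while no other parity becomes asymptotically worse. When $n\ll d^k$, the test error is $\min(1,w/w_c)+o(1)$ for an explicit $w_c$. In particular, the network learns polynomially more orthogonal functions than it has training points.

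## 1 Introduction

A theory of generalization should predict, as a number, how well a trained network does on a given target. Simon et al. (2021) proposed such a theory for infinitely wide networks. Its central principle is a conservation law: $n$ training points supply $n$ units of learnability, which the NTK eigenfunctions share according to their eigenvalues. They conjectured that the theory extends to finite networks, and their experiments on parity functions mostly agreed. They also recorded a deviation that the theory does not explain: mean learnability rises as the network narrows.

This paper determines what finite width does to their equations. We work in the regime where its effect is of order one, each neuron moves a nonvanishing distance, and no expansion about the kernel can be truncated. Our contributions are the following.

- We identify the function learned by a gradient-trained network on every parity, at every scale $n,w=d^{k+o(1)}$ (Theorem 1). This gives closed equations for learnability and test error (Corollary 1).
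- We show that when data are too scarce for the NTK, the network has a phase transition in width, and we compute its location with the exact constant (Corollary 2).
- We show that finite networks escape the learnability budget of kernel regression, by as much as a power of $d$ (Corollary 3).

### 1.1 Related work

Spectral formulas for kernel regression are due to Bordelon et al. (2020), Canatar et al. (2021) and Simon et al. (2021). Versions with $n\asymp d^k$ were proved by Xiao et al. (2022), Misiakiewicz (2022) and Misiakiewicz & Saeed (2024). They apply to networks wide enough to train lazily (Jacot et al., 2018; Chizat et al., 2019). Montanari & Zhong (2022) showed that a *linearized* network on the sphere matches its NTK once $wd$ is sufficiently larger than $n$. Our widths are far above that threshold, and the effect we compute comes from the nonlinear motion of the weights.

Corrections to the NTK have been developed in powers of $1/w$ (Huang & Yau, 2020; Roberts et al., 2022), derived by physics methods for Bayesian networks (Naveh & Ringel, 2021), and measured (Atanasov et al., 2023). Sharp asymptotics for feature learning exist for one gradient step (Ba et al., 2022) and for $n\asymp d$ (Celentano et al., 2021; Montanari & Urbani, 2025). Martin et al. (2026) and Zhou et al. (2026) study the dynamics of learning quadratic structure at extensive width. To our knowledge, no exact test error has been proved for a feature-learning network trained to interpolation at $n\asymp d^k$, either for $k\ge3$ or for $k=2$ with a general activation.

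Networks are known to beat kernels on parities (Abbe et al., 2023; Glasgow, 2024; Kou et al., 2024). Those works use other training procedures and obtain upper bounds, with better sample exponents than ours. Our aim is the learning curve itself.

The growth law in Equation 5 also governs depth-$k$ diagonal linear networks (Woodworth et al., 2020). Our proof uses leave-one-out trajectories in the manner of Ma et al. (2020), applied here to both samples and neurons.

## 2 Theory

### 2.1 The network and its kernel

Inputs are uniform on $\{\pm1\}^d$, and $\bar x=x/\sqrt d$. The target is a parity $f=\chi_S$, the product of the coordinates in $S$. The training set $\mathcal D$ consists of $n$ independent inputs, with labels $y=f(\mathcal D)$. The network is

$$F_U(x)=\frac1{\sqrt w}\sum_{j=1}^w a_j\big[\sigma(u_j\cdot\bar x)-\sigma(g_j\cdot\bar x)\big].\tag{1}$$

This is the NTK parameterization with the initial output subtracted, as in Simon et al. (2021). The $g_j$ are uniform on $\{\pm1\}^d$ and the $a_j$ are uniform on $[-\sqrt3,\sqrt3]$, all independently. The $a_j$ stay fixed. The $u_j$ start at $g_j$ and follow gradient flow on $\frac12|y-F_U(\mathcal D)|^2$. We call the limiting function $\hat f$.

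Fix $k\ge2$. We assume that $\sigma$ is smooth, that each of its derivatives is bounded, and that

$$\mu_m\equiv\mathbb E_{z\sim\mathcal N(0,1)}\,\sigma^{(m)}(z)\ne0\qquad(1\le m\le k).$$

Tanh, softplus and GELU qualify after adding any fixed bias outside a countable set. Since $a_j$ is symmetric, we may take $\mu_k>0$.

The NTK and its regression estimate are

$$K(x,x')=(\bar x\cdot\bar x')\,\mathbb E_g[\sigma'(g\cdot\bar x)\sigma'(g\cdot\bar x')],\qquad \hat f_K=K(\cdot,\mathcal D)\mathbf K^{-1}y,\tag{2}$$

where $\mathbf K=K(\mathcal D,\mathcal D)$.

### 2.2 Figures of merit

Let $\langle f,h\rangle=\mathbb E_x[f(x)h(x)]$, with norm $\|\cdot\|$. We study the learnability $\mathcal L=\langle f,\hat f\rangle$ and the mean squared error (MSE) $\mathcal E=\|f-\hat f\|^2$. Their counterparts for $\hat f_K$ are $\mathcal L_K$ and $\mathcal E_K$.

Unless otherwise stated, $d\to\infty$ with $n=d^{k+o(1)}$ and $w=d^{k+o(1)}$. A quantity is *negligible* if it is $O(d^{-A})$ for every $A$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write $Y\prec Y'$, or $Y=O_\prec(Y')$, if for all $\epsilon,A>0$ we have $|Y|\le d^\epsilon Y'+d^{-A}$ w.o.p. All estimates are uniform in $S$.

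### 2.3 The kernel eigensystem

Each $\chi_S$ is an eigenfunction of $K$, with an eigenvalue $\lambda_{|S|}$ that depends only on its degree. Put $\lambda=\lambda_k\sim k\mu_k^2d^{-k}$ and $D=\binom dk$. Define $C$ and $\mathcal E_0$ by

$$\sum_{S}\frac{\lambda_{|S|}}{\lambda_{|S|}+C}=n,\qquad \mathcal E_0=\Big[1-\frac Dn\Big(\frac{\lambda}{\lambda+C}\Big)^2\Big]^{-1}.\tag{3}$$

**Lemma 1.** *We have $C\asymp1/n$ and $\mathcal E_0\asymp1$. For $|S|=k$,*

$$\mathcal L_K=\frac\lambda{\lambda+C}+O_\prec(d^{-1/2}),\qquad \mathcal E_K=\mathcal E_0\Big(\frac C{\lambda+C}\Big)^2+O_\prec(d^{-1/2}).\tag{4}$$

These are the known kernel formulas. Appendix C proves them under our assumptions.

### 2.4 Exact results at finite width

Let $\gamma$ solve $\gamma'=\gamma^{k-1}$ with $\gamma(0)=1$, and define the *gain* $G$:

$$\gamma(z)=\begin{cases}e^z&k=2,\\ (1-(k-2)z)^{-1/(k-2)}&k\ge3,\end{cases}\qquad G(s)=\frac{\mathbb E_a[a\,\gamma(as)^k]}{ks}.\tag{5}$$

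The gain is a power series in $s^2$ with positive coefficients. It increases from $1$ to $\infty$ on $[0,s_*)$, where $s_*=1/(\sqrt3(k-2))$, with $s_*=\infty$ for $k=2$. Hence there is a unique $s_w$ such that

$$s_w\big(\lambda G(s_w)+C\big)=\sqrt{\frac\lambda{kw}}.\tag{6}$$

We call $\lambda_w\equiv\lambda G(s_w)>\lambda$ the *effective eigenvalue*.

**Theorem 1** (The function learned at finite width)**.** *For every parity $f=\chi_S$, w.o.p. gradient flow converges to a network that interpolates the data, and*

$$\big\|(f-\hat f)-R_S\,(f-\hat f_K)\big\|\prec d^{-1/2},\qquad R_S=\begin{cases}\dfrac{\lambda+C}{\lambda_w+C}&|S|=k,\\[2mm] 1&|S|\ne k.\end{cases}\tag{7}$$

The theorem compares two functions fitted to the same dataset. The network makes the same mistakes as the kernel, scaled by $R_S$. Combining it with Lemma 1 gives the learning curves at once.

**Corollary 1.** *For $|S|=k$,*

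$$\mathcal L=\frac{\lambda_w}{\lambda_w+C}+O_\prec(d^{-1/2}),\qquad \mathcal E=\mathcal E_0\Big(\frac{C}{\lambda_w+C}\Big)^2+O_\prec(d^{-1/2}).\tag{8}$$

The constants $C$ and $\mathcal E_0$ are those of the infinite network. Only the target's own eigenvalue changes, and it grows strictly as $w$ decreases.

These statements extend to a polynomial range. There is a $\delta\in(0,1)$ such that, for large $d$ and all $n,w\in[d^{k-\delta},d^{k+\delta}]$, Equations 7 and 8 hold with error $d^{-1/3}$ and failure probability at most $d^{-k-1}$. Otherwise, counterexamples with $\delta\to0$ would form a sequence contradicting Theorem 1 or Corollary 1. We call this range *the window*.

### 2.5 Deriving the gain

We outline the mechanism here. The proof is in Appendices D and E.

The force on a neuron has two parts. One comes from sampling noise. It is not small, but it is nearly constant over the region the neuron visits, so it acts as it would in a linearized network. The other is proportional to the gradient of the product of the neuron's coordinates in $S$. After an accumulated drive $s$, it has multiplied those coordinates by $\gamma(as\chi_S(g))$.

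Put $b=\sqrt{k\lambda w}$. Summing over neurons, the coefficient of $f$ in the output is $bsG(s)$, where linearization would give $bs$. The excess $N=bs(G(s)-1)$ leaves the linearized network to fit $(1-N)f$. Therefore $bs=(1-N)\lambda/(\lambda+C)$, which is Equation 6.

The main difficulty is stability. For $k\ge3$ the growth law blows up in finite time, so a few atypical neurons could dominate the output. We must control every neuron, and we do so by comparing with the network trained without it.

### 2.6 A phase transition in width

Let $\tau=\sum_{m\ge k}\mu_m^2/(m-1)!$ and

$$w_c=\frac{\mu_k^2}{\tau^2}\,\frac{n^2}{d^k}\times\begin{cases}12/\log^2(d^2/n)&k=2,\\ 3(k-2)^2&k\ge3.\end{cases}\tag{9}$$

**Corollary 2.** *Let $n,w$ lie in the window, with $n=o(d^k)$ and $|S|=k$. Then, in probability,*

$$\mathcal L=\Big(1-\sqrt{w/w_c}\Big)_++o(1),\qquad \mathcal E=\min(1,w/w_c)+o(1).$$

Above $w_c$ the network memorizes its data and learns nothing. Below $w_c$ its test error is proportional to its width.

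### 2.7 A free lunch

For a kernel whose eigenfunctions are the parities, the learnabilities of any set of parities sum to at most $n$ (Simon et al., 2021). For any kernel chosen independently of the labels, predictions lie in a fixed $n$-dimensional space, so the average MSE over $D$ orthonormal targets is at least $1-n/D$ (cf. Kamath et al., 2020). The finite network obeys neither bound.

**Corollary 3** (Free lunch)**.**

*(a) Let $n\asymp w\asymp d^k$. There is a $c>0$ such that w.o.p. $\mathcal E\le(1-c)\mathcal E_K$ for every parity of degree $k$. For each other parity, $\mathcal E-\mathcal E_K\prec d^{-1/2}$.*

*(b) Let $n=\lceil d^{k-\delta/3}\rceil$ and $w=\lceil d^{k-\delta}\rceil$. With probability tending to one, every parity of degree $k$ is learned with MSE $o(1)$. Their learnabilities sum to $(1-o(1))D\asymp n\,d^{\delta/3}$.*

Corollaries 2 and 3 are proved in Appendix F.

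## 3 Comparison with experiments

We report no new experiments, but the predictions have no free parameters. For $k=3$ the gain is $G(s)=(1-3s^2)^{-2}$. With $\sigma=\sin+\cos$, the transition is then at $w_c\approx15.8\,n^2/d^3$.

Write $\ell=\lambda/(\lambda+C)$. For large $\lambda w$, Equation 6 gives

$$\frac{\lambda_w}{\lambda_w+C}=\ell+\frac{3(k-1)(3k-4)}{5k}\,\frac{\ell^3(1-\ell)}{\lambda w}+O\big((\lambda w)^{-2}\big).$$

The correction is positive, as in Figure B2 of Simon et al. (2021). Their Figure B3 shows MSE rising slightly at small width, whereas our limiting MSE falls. Those experiments use deep ReLU networks with $d=8$, where errors of order $d^{-1/2}$ are substantial, so they do not test our formulas quantitatively.

## 4 Conclusion

For the networks studied here, the spectral theory of generalization survives feature learning once the target's eigenvalue is replaced by the solution of one scalar equation. The learnability budget does not survive, because each target raises its own eigenvalue.

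Our theorem covers one trained layer, smooth activations, bounded initialization and eigenfunction targets. Its errors are additive, so it does not evaluate the sum of learnabilities over all $2^d$ parities. Gaussian initialization with $k\ge3$ appears to need a different analysis, since its tails reach the blow-up of the growth law early.

## A Notation and tools

For vectors and tensors, $|\cdot|$ is the Euclidean norm of the entries. For matrices and tensors, $\|\cdot\|$ is the supremum of the multilinear form over unit vectors. For $\beta\in\mathbb R^n$, set

$$|\beta|_K^2=\beta^T\mathbf K\beta,\qquad V_\beta(u)=w^{-1/2}\sum_i\beta_i\,\sigma(u\cdot\bar x_i).$$

With residual $r=y-F_U(\mathcal D)$, gradient flow reads $\dot u_j=a_j\nabla V_r(u_j)$. A superscript $(i)$ means that sample $i$ is omitted, with vectors and matrices padded by zeros.

The relation $\prec$ respects sums, products and maxima over polynomially many indices. For polynomially bounded variables, a deterministic $\prec$ bound is equivalent to bounds on all moments, so it passes to conditional expectations. Our time-dependent quantities are polynomially bounded and polynomially Lipschitz on $[0,d]$. A fine grid therefore makes fixed-time estimates hold simultaneously for all such times.

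We use three standard tools. All matrices in them have polynomial dimensions.

*Hypercontractivity* (O'Donnell, 2014). A polynomial $p$ of bounded degree satisfies $p(x)\prec\|p\|$ at a uniform $x$.

*Matrix Bernstein* (Tropp, 2015). If $A_i\succeq0$ are independent and $\|A_i\|\le L$, then $\|\sum(A_i-\mathbb EA_i)\|\prec(L\|\sum\mathbb EA_i\|)^{1/2}+L$.

*A square-function inequality.* Let the matrix $Y$ be a function of independent variables, let $Y^{(i)}$ not depend on the $i$-th variable, and put $B_i=Y-Y^{(i)}$. If all of these are polynomially bounded and $\theta$ is deterministic, then

$$\Big\|\sum_iB_i^TB_i\Big\|+\Big\|\sum_iB_iB_i^T\Big\|\prec\theta^2\quad\Longrightarrow\quad\|Y-\mathbb EY\|\prec\theta.\tag{10}$$

Indeed, the Doob martingale differences of $Y$ are $\mathbb E_{\le i}B_i-\mathbb E_{\le i-1}B_i$. The noncommutative Burkholder–Gundy and Stein inequalities (Pisier & Xu, 1997, Theorems 2.1 and 2.3) therefore bound the $L^p$ Schatten-$p$ norm of $Y-\mathbb EY$ by a constant $c_p$ times those of $(\sum B_i^TB_i)^{1/2}$ and $(\sum B_iB_i^T)^{1/2}$, for each $p\ge2$. Taking $p$ large gives (10).

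## B The kernel matrix and a typical neuron

For $B\subseteq S$ and smooth $\psi$, the fundamental theorem of calculus in each coordinate of $B$ gives

$$\mathbb E_x[\chi_S(x)\psi(u\cdot\bar x)]=d^{-|B|/2}\Big(\prod_{l\in B}u_l\Big)\,\mathbb E_z\big[\chi_{S\setminus B}(z)\,\psi^{(|B|)}(u\cdot z/\sqrt d)\big].\tag{11}$$

Here the $z_l$ are independent, uniform on $[-1,1]$ for $l\in B$ and on $\{\pm1\}$ otherwise.

For fixed $m\ge1$ let $K^{[m]}(x,x')=(\bar x\cdot\bar x')^m\,\mathbb E_g[\sigma^{(m)}(g\cdot\bar x)\sigma^{(m)}(g\cdot\bar x')]$. Then $K^{[1]}=K$ and

$$\beta^T\mathbf K^{[m]}\beta=w\,\mathbb E_g|\nabla^mV_\beta(g)|^2.\tag{12}$$

By (11) and Lindeberg's replacement argument, the expectation in the definition of $K^{[m]}$ is a kernel with degree-$l$ eigenvalue $e_l=d^{-l}(\mu_{m+l}^2+O(d^{-1/2}))$ for fixed $l$. Moreover $\sup_{l\ge L}e_l=O(d^{-L})$ for fixed $L$. Multiplication by $\bar x\cdot\bar x'$ replaces $e_l$ by $\frac lde_{l-1}+\frac{d-l}de_{l+1}$, which preserves the last bound. Thus

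$$\lambda_0\sim\mu_2^2/d,\qquad\lambda_l=d^{-l}\big(l\mu_l^2+O(d^{-1/2})\big)\ \ (l\ge1\text{ fixed}),\qquad\sup_{l\ge L}\lambda_l=O(d^{-L}).\tag{13}$$

The eigenvalues of $K^{[m]}$ obey the same tail bound and are $O(\lambda_l)$ for $l\le k$. Subscripts such as $K_{\ge k}$ restrict a kernel to the indicated degrees.

**Lemma 2.** *There is a constant $\kappa>0$ such that the following hold w.o.p., simultaneously for all $\beta$ and for each fixed $m\ge1$.*

*(a) $\mathbf K\succeq\kappa I$, $\|\mathbf K_{\ge k}\|\prec1$, and $\beta^T\mathbf K^{[m]}\beta\prec|\beta|_K^2$.*

*(b) Every polynomial $p$ of degree below $k$ has $\frac n2\|p\|^2\le|p(\mathcal D)|^2\le2n\|p\|^2$.*

*(c) The Gram matrix of the $\bar x_i^{\otimes m}$ has norm at most $2n/d$, and at most $2$ if $m>2k$.*

*(d) $\|K(\cdot,\mathcal D)\beta\|\prec|\mathbf K\beta|/\sqrt n$.*

*The bound in (d) also holds for $K(x,\mathcal D)\beta$ at a uniform $x$ independent of $(\mathcal D,\beta)$.*

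*Proof.* (a) Since $\sigma'$ is bounded and nonconstant, it is not a polynomial, so $\mu_l\ne0$ for some $l>2k$. The diagonal entries of $\mathbf K_l$ tend to $\mu_l^2/(l-1)!$. Its other entries are $\prec d^{-l/2}$ by hypercontractivity. Gershgorin's theorem gives the lower bound.

Next, $\|\mathbf K^{[m]}_{\ge k}\|\prec1$. For degrees $k$ to $L$, apply matrix Bernstein to the feature vectors, which have norm $O(1)$ and covariance of norm $O(d^{-k})$. Higher degrees contribute a bounded diagonal and off-diagonal entries of mean square $O(d^{-L})$, and $L$ is arbitrary. Finally, $\mathbf K^{[m]}_{<k}\preceq O(1)\mathbf K$.

(b) Apply matrix Bernstein to the $O(d^{k-1})$ parities of degree below $k$.

(c) The case $m=1$ follows from (b). Entrywise multiplication by a correlation matrix does not increase the operator norm. For $m>2k$, use Gershgorin's theorem.

(d) By (b) and (a), the degrees below $k$ have squared norm at most $\frac2n|\mathbf K_{<k}\beta|^2\prec|\mathbf K\beta|^2/n$. The others have squared norm $O(d^{-k})\beta^T\mathbf K_{\ge k}\beta\prec|\mathbf K\beta|^2/n$. At an independent $x$, use hypercontractivity up to degree $L$ and Markov's inequality beyond it, with $L$ arbitrary. □

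By (c) and (12),

$$\sup_u|\nabla^mV_\beta(u)|\prec d^{-1/2}|\beta|,\qquad\|\mathbf K\|\prec n/d.\tag{14}$$

For $m>2k$ the supremum is $O(w^{-1/2}|\beta|)$. Define the norm

$$[\beta]_g=w^{-1/2}|\beta|+\sum_{m=1}^{2k}|\nabla^mV_\beta(g)|.$$

Taylor's theorem then gives, for all $u$,

$$|\nabla V_\beta(u)|+\|\nabla^2V_\beta(u)\|\le O(1)\,(1+|u-g|)^{2k}\,[\beta]_g.\tag{15}$$

**Lemma 3.** *(a) If $g$ is uniform and independent of $(\mathcal D,\beta)$, then $[\beta]_g\prec w^{-1/2}|\beta|_K$.*

*(b) Let $c_j\in[0,3]$ be functions of the output weights, with average $\bar c$. For each fixed $m\ge1$, simultaneously for all $\beta$,*

$$\sum_jc_j|\nabla^mV_\beta(g_j)|^2=\bar c\,\beta^T\mathbf K^{[m]}\beta+O_\prec(d^{-1/2})|\beta|_K^2.$$

*In particular, $\sum_j[\beta]_{g_j}^2\prec|\beta|_K^2$.*

*Proof.* (a) Condition on $(\mathcal D,\beta)$ and put $Y_m(g)=\nabla^mV_\beta(g)$. We show $|Y_m|\prec w^{-1/2}|\beta|_K$ by downward induction. It holds for $m>2k$, and it holds for $|\mathbb EY_m|$ by (12) and Lemma 2(a).

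Let $g^l$ be $g$ with coordinate $l$ set to zero, and expand $Y_m(g^l)-Y_m(g)$ about $g$ to order $k$. The coefficients satisfy $\sum_l|\partial_l^qY_m|^2\le|Y_{m+q}|^2$. Each coordinate of $\bar x_i$ has size $d^{-1/2}$, so by Lemma 2(c) the squared remainders sum to $O(d^{-k}\frac n{wd})|\beta|^2=O(|\beta|^2/w)$. Now apply (10).

(b) Conjugate the quadratic forms $\beta\mapsto|\nabla^mV_\beta(g_j)|^2$ by $\mathbf K^{-1/2}$. Each has norm $\prec1/d$ by (14), and the sum of their means has norm $\prec1$. Apply matrix Bernstein. □

## C Proof of Lemma 1

Let $\tau'=K_{>k}(x,x)\asymp1$. Equations 3 and 13 give $\tau'/(C+O(d^{-k-1}))\le n\le K(x,x)/C$, so $C\asymp1/n$. With $\ell=\lambda/(\lambda+C)$, they then give

$$n=D\ell+\tau'/C+O_\prec(n/d).\tag{16}$$

Hence $\mathcal E_0\asymp1$.

In this appendix we replace the inverse of a kernel matrix by zero when its least eigenvalue is below $\kappa$. This makes everything polynomially bounded and has negligible probability of mattering. Let $S$ be arbitrary, $\mathbf M=\mathbf K^{-1}$, $\alpha=\mathbf My$ and $\eta_i=y_i-\hat f_K^{(i)}(x_i)$. Block inversion gives $\alpha-\alpha^{(i)}=\eta_i\mathbf M\mathbf e_i$ and, for $i\ne1$,

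$$M_{1i}=-M_{ii}K(x_i,\mathcal D)\mathbf M^{(i)}\mathbf e_1,\qquad M_{11}-M_{11}^{(i)}=M_{1i}^2/M_{ii}.$$

By Lemma 2, $M_{ii}\asymp1$, $\eta_i\prec1$ and $M_{1i}\prec n^{-1/2}$. By sign symmetry, $\mathbb E[M_{11}\mid x_1]$ is a constant, which we call $1/(nC')$. Thus (10) gives $M_{11}=1/(nC')+O_\prec(n^{-1/2})$.

The interpolation map $\mathcal I=K(\cdot,\mathcal D)\mathbf M$ has norm $\prec n^{-1/2}$, and $\hat f_K-\hat f_K^{(i)}=\eta_i\mathcal I\mathbf e_i$. So $\|\hat f_K\|\prec1$, and by (10) both $\mathcal L_K$ and $\mathcal E_K$ are within $O_\prec(n^{-1/2})$ of their means.

**Learnability.** Since $\alpha_1=M_{11}\eta_1$,

$$\mathbb E\mathcal L_K=n\lambda_{|S|}\mathbb E[y_1\alpha_1]=\frac{\lambda_{|S|}}{C'}\big(1-\mathbb E\mathcal L_K+O_\prec(n^{-1/2})\big).$$

Hence $\mathbb E\mathcal L_K=\lambda_{|S|}/(\lambda_{|S|}+C')$ up to relative error $O_\prec(n^{-1/2})$. Following Simon et al. (2021), we fix $C'$ by the conservation law $\sum_S\mathcal L_K=\operatorname{tr}\mathbf{KM}=n$. Near $C\asymp1/n$, the degrees above $k$ make the sum in (3) decrease in $\log C$ at rate $\Omega(n)$. Therefore $C'/C=1+O_\prec(n^{-1/2})$.

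**MSE.** Let $|S|=k$, and let $P_{<k}$, $P_k$, $P_{>k}$ project onto degrees. By sign symmetry $P_{<k}\hat f_K$ has mean zero. The map $P_{<k}\mathcal I$ has rank $O(d^{k-1})$, so (10) gives $\|P_{<k}\hat f_K\|^2\prec1/d$. Also $\|P_{>k}\hat f_K\|^2=O(d^{-k-1})\,\alpha^Ty\prec1/d$. For the remaining degree,

$$\|P_k\hat f_K\|^2=\lambda\,\alpha^T\mathbf K_k\alpha=\mathcal L_K-\lambda\,\alpha^T\mathbf K_{>k}\alpha+O(1/d)\|\hat f_K\|^2.$$

Now

$$(\mathbf K_{>k}\alpha)_1-\tau'\alpha_1=\sum_{i\ne1}K_{>k}(x_1,x_i)\big(\alpha_i^{(1)}+\eta_1M_{i1}\big).$$

Both parts of this sum have mean square $\prec nd^{-k-1}$, the first by independence and the second by Cauchy–Schwarz. Since $\mathbb E\eta_1^2=\mathbb E\mathcal E_K+O_\prec(n^{-1/2})$, we obtain

$$\mathbb E\mathcal E_K=1-\ell-\frac{\lambda\tau'}{nC^2}\,\mathbb E\mathcal E_K+O_\prec(d^{-1/2}).$$

Substituting $\lambda/C=\ell/(1-\ell)$ and (16) gives (4). □

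## D An approximate trajectory

### D.1 The scalar dynamics

Let $\nu$ be the spectral measure of $\mathbf K$ at the unit vector $y/\sqrt n$, averaged over datasets conditionally on $\mathbf K\succeq\kappa I$. It is a deterministic probability measure with finite support in $[\kappa,\infty)$. For $|S|=k$, recall $b=\sqrt{k\lambda w}=d^{o(1)}$ and solve

$$\partial_tq(t,z)=-zq-\dot N,\qquad \dot s=\frac{n\lambda}b\,\bar q,\qquad \bar q=\int q\,d\nu,\qquad N=bs\,(G(s)-1),\tag{17}$$

from $q=1$, $s=0$. For $|S|\ne k$, set $s=N=0$ and $q=e^{-tz}$.

**Lemma 4.** *For $|S|=k$ the solution is global, $0<\bar q\le e^{-\kappa t}$, and $N$ increases to a limit $N_\infty\le1$. Uniformly in time, $s$ and $\gamma(\sqrt3s)$ are at most $d^{o(1)}$, while $\dot s$ and $\dot N$ are at most $d^{o(1)}e^{-\kappa t}$. Finally, $1-N_\infty=R_S+O_\prec(d^{-1/2})$.*

*Proof.* While $\bar q\ge0$ we have $\dot N\ge0$ and

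$$q(t,z)=e^{-tz}\Big(1-\int_0^te^{t'z}\dot N(t')\,dt'\Big).\tag{18}$$

Suppose $\bar q$ has a first zero. The bracket is nonincreasing in $z$, so at that time $(z_0-z)q\ge0$ on the support of $\nu$, for some $z_0$. On that support $q$ solves a homogeneous linear ODE, because $\dot N$ is a multiple of $\bar q$, so $q$ does not vanish identically. Having mean zero, it is nonzero at two points. Thus $\dot{\bar q}=\int(z_0-z)q\,d\nu>0$, which is impossible at a first zero. So $\bar q>0$, and (18) gives $\bar q\le e^{-\kappa t}$ and $N<1$.

We have $(\gamma^2)'=2\gamma^k$, and $\gamma\le1$ on the negative axis. Chebyshev's integral inequality on $[0,\sqrt3]$ therefore gives

$$ksG(s)\ge\frac{\gamma(\sqrt3s)^2-1}{8s}-\sqrt3.\tag{19}$$

So $G\to\infty$ at $s_*$, and $N<1$ makes the solution global.

Integrating (17) gives $\int_0^\infty q\,dt=(1-N_\infty)/z$. Hence $bs_\infty=\ell'(1-N_\infty)$, where

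$$\ell'=n\lambda\int z^{-1}d\nu=\mathbb E[\mathcal L_K\mid\mathbf K\succeq\kappa I].$$

We have $\ell'\le1$ because $\mathbf K\succeq\lambda yy^T$. Thus $s\le1/b$ and $sG(s)\le2/b$. Equation 19 now bounds $\gamma(\sqrt3s)$, and the bounds on $\dot s$ and $\dot N$ follow.

Write $\ell'=\lambda/(\lambda+C'')$. Then $s_\infty$ solves (6) with $C''$ in place of $C$, and $1-N_\infty=bs_\infty(1+C''/\lambda)$. Likewise $R_S=bs_w(1+C/\lambda)$. Lemma 1 gives $C''/C=1+O_\prec(d^{-1/2})$. By monotonicity of $G$, changing $C$ by a factor changes the solution of (6) by at most that factor. □

Define

$$\rho=q(t,\mathbf K)y,\qquad\alpha=\int_0^t\rho\,dt',\qquad F^*=Nf+K(\cdot,\mathcal D)\alpha.$$

Then $\rho=y-F^*(\mathcal D)$, and $F^*$ converges to $N_\infty f+(1-N_\infty)\hat f_K$. After time $T=\log^2d$, the quantities $\rho,\dot s,\dot N$ and their remaining integrals are negligible w.o.p. It therefore suffices to prove the estimates of this appendix for $t\le T$. We use the weight $\varpi(t)=1+(t+1/n)^{-1/2}$, for which $\int_0^T\varpi^2\prec1$.

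### D.2 The force on a neuron

Let $\Pi(u)=\prod_{l\in S}u_l$ if $|S|=k$, and $\Pi=0$ otherwise. Put $Z=V_\rho-\dot s\,\Pi$. Let $\boldsymbol\Delta$ be the matrix with columns $\rho-\rho^{(i)}$, where $\rho^{(i)}$ uses the same function $q$.

**Lemma 5.** *Let $|S|\ge k$, and let $g\in\{\pm1\}^d$ be independent of $\mathcal D$.*

*(a) $\|\boldsymbol\Delta\|\prec1$ and $\|\mathbf K^{1/2}\boldsymbol\Delta\|\prec\varpi$.*

*(b) $|\nabla Z(g)|\prec1$. If $\xi$ is a deterministic unit vector or one of the $\bar x_i$, then $\xi\cdot\nabla Z(g)\prec d^{-1/2}$.*

*(c) $\|\nabla^2Z(u)\|\prec d^{-1/2}(1+|u-g|)^{4k}$, simultaneously for all $u$.*

*Proof.* (a) Subtracting the differential equations for $\rho$ and $\rho^{(i)}$ gives

$$\boldsymbol\Delta(t)=e^{-t\mathbf K}\operatorname{diag}(y)-\int_0^te^{-(t-t')\mathbf K}\operatorname{diag}(\pi(t'))\,dt',\qquad\pi_i=K(x_i,\mathcal D)\rho^{(i)}+\dot Ny_i.$$

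For $0\le z\le O(n)$, (18) gives $|zq|\le ze^{-tz}+\sup\dot N\prec\varpi^2$. So $\pi_i\prec\varpi^2$ by Lemma 2, which proves the first bound. The second follows from $\|\mathbf K^{1/2}e^{-t\mathbf K}\|=O(\varpi(t))$ and $\int_0^t\varpi(t-t')\varpi(t')^2dt'\prec\varpi(t)$.

(b), (c) Let $A(x)$ be a deterministic, polynomially bounded matrix function, and put $Y=\sum_i\rho_iA(x_i)$. Its leave-one-out differences satisfy

$$\sum_iB_i^TB_i\preceq\|\boldsymbol\Delta\|^2\sum_iA(x_i)^TA(x_i),\tag{20}$$

and similarly for the transposes. Multiplying all inputs coordinatewise by a sign vector $z$ fixes $\mathbf K$ and multiplies $\rho$ by $\chi_S(z)$. Averaging over $z$ shows that $\mathbb EY=n\bar q\,\langle\chi_S,A\rangle$, up to a negligible error.

Fix $g$ and take $Y=\nabla^mV_\rho(g)$, viewed as a $d\times d^{m-1}$ matrix. By (10), (20) and Lemma 2(c), its fluctuation is $\prec d^{-1/2}$ for $m\ge2$ and $\prec1$ for $m=1$. For deterministic $\xi$, the fluctuation of $\xi\cdot\nabla V_\rho(g)$ is $\prec d^{-1/2}$.

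The mean is $n\bar q\,w^{-1/2}\nabla^m\Gamma(g)$, where $\Gamma(u)=\mathbb E_x[\chi_S(x)\sigma(u\cdot\bar x)]$. Apply (11) with $|B|=\min(|S|,k+1)$. The expectation on its right side is bounded, and all its derivatives in $u$ have norm $O(d^{-1/2})$. When $|S|=k$, it equals $\mu_k+O(d^{-1/2})$ at $g$. Therefore, for fixed $m\ge1$,

$$\big\|\nabla^m\big(\Gamma-\sqrt{\lambda/k}\;\Pi\big)(u)\big\|=O(d^{-(k+1)/2})\,(1+|u-g|)^{k+1}.\tag{21}$$

For $|S|=k$ we have $n\bar q\sqrt{\lambda/(kw)}=\dot s$. This proves (b) for deterministic $\xi$, and shows that $\|\nabla^mZ(g)\|\prec d^{-1/2}$ for $m\ge2$. For $\xi=\bar x_i$, replace $\rho$ by $\rho^{(i)}$, which is independent of $x_i$. By (a) and (14) this changes $\nabla Z$ by $O_\prec(d^{-1/2})$.

Finally, $\rho_i=\Delta_{ii}\prec1$. Hölder's inequality and Lemma 2(c) give, for every $u$,

$$\|\nabla^{4k+2}Z(u)\|\prec w^{-1/2}\sup_{|\xi|=1}\sum_i(\xi\cdot\bar x_i)^{4k+2}\prec d^{-1/2}.$$

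Taylor's theorem at $g$ proves (c). □

### D.3 The approximate neurons

For a neuron $(a,g)$, let $v$ be $g$ with its coordinates in $S$ multiplied by $\gamma(as\chi_S(g))$. Then $\dot v=a\dot s\nabla\Pi(v)$. Define

$$u^*=v+a\int_0^t\nabla Z(g)\,dt'=v+a\big[\nabla V_\alpha(g)-s\nabla\Pi(g)\big].$$

Let $\mathcal D^+$ be $\mathcal D$ together with $n$ further independent inputs, which are not used in training. Appendix B applies to $\mathcal D^+$ as well.

**Lemma 6.** *For every $S$, the following hold for all $j$ and $t\le d$. Suprema are over $|u-u_j^*|\le1$.*

*(a) $|u_j^*-g_j|\prec|a_j|$ and $\sup(|\nabla V_\rho|+\|\nabla^2V_\rho\|)\prec\varpi$.*

*(b) $\int_0^d\max_j\sup\|\nabla^2V_\rho\|\,dt=o(\log d)$ w.o.p.*

*(c) $|\dot u_j^*-a_j\nabla V_\rho(u_j^*)|\prec\varpi d^{-1/2}$.*

*(d) With $\varepsilon=F_{U^*}-F^*$, we have $\beta^T\dot\varepsilon(\mathcal D^+)\prec\varpi\sqrt{n/d}\,|\beta|_K$, simultaneously for all $\beta\in\mathbb R^{2n}$.*

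*Proof for $|S|\ge k$.* Lemmas 4 and 5 give (a). When $|S|=k$, they also show that $u^*-v$ and $\dot u^*-\dot v$ are $\prec d^{-1/2}$ on the coordinates in $S$. The integrand in (b) is then $O(\dot s\,\gamma(\sqrt3s)^{k-2})+O_\prec(d^{-1/2})$. The first term integrates to $O(\log\gamma(\sqrt3s_\infty))=o(\log d)$. Part (c) follows from

$$\dot u^*-a\nabla V_\rho(u^*)=a\dot s\,[\nabla\Pi(v)-\nabla\Pi(u^*)]+a\,[\nabla Z(g)-\nabla Z(u^*)].$$

For (d), it suffices by Lemma 2(a) to show $\dot\varepsilon(x)\prec\varpi d^{-1/2}$ when $x$ is deterministic or a training point. Put $\theta=u^*\cdot\bar x$ and $\theta_0=g\cdot\bar x$. Since $v-g$ has at most $k$ nonzero coordinates, Lemma 5(b) gives

$$\theta-\theta_0\prec d^{-1/2},\qquad\dot\theta\prec d^{-1/2}.\tag{22}$$

Given $\mathcal D$, the derivative $\dot F_{U^*}(x)=w^{-1/2}\sum_ja_j\sigma'(\theta_j)\dot\theta_j$ is a sum of independent terms. By (10) and (22), it lies within $O_\prec(d^{-1/2})$ of its conditional mean. So $\dot\varepsilon(x)=Y(x)-\dot Nf(x)+O_\prec(d^{-1/2})$, where

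$$Y(x)=\sqrt w\;\mathbb E_{a,g}\big[a\sigma'(\theta)\dot\theta-a^2\sigma'(\theta_0)\,\bar x\cdot\nabla V_\rho(g)\big].$$

*Fluctuations of $Y$.* Let $p_i=\bar x\cdot\nabla V_{\alpha-\alpha^{(i)}}(g)$. Omitting sample $i$ replaces $\theta$ by $\theta-ap_i$, so

$$Y-Y^{(i)}=\sqrt w\,\mathbb E_{a,g}\Big[a^2\sigma''(\theta)\dot\theta\,p_i+a^2\big(\sigma'(\theta)-\sigma'(\theta_0)\big)\dot p_i+O\big(|\dot\theta|p_i^2+|p_i\dot p_i|\big)\Big].$$

For any $\psi(a,g)$, Cauchy–Schwarz and (12) bound the norm of the vector $(\sqrt w\,\mathbb E_{a,g}[\psi\dot p_i])_i$ by $(\mathbb E_{a,g}\psi^2)^{1/2}\|\mathbf K^{1/2}\boldsymbol\Delta\|$. The same holds for $p_i$, with $\int_0^t\boldsymbol\Delta$ in place of $\boldsymbol\Delta$. By (22) and Lemma 5(a), the first two terms therefore have norm $\prec\varpi d^{-1/2}$ as vectors indexed by $i$.

For the remainder, Lemma 3(a) gives $\sqrt w\,p_i\prec1$, while (14) and Lemma 5(a) give $\sum_i(p_i^2+\dot p_i^2)\prec1/d$. Altogether,

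$$\sum_i\big(Y(x)-Y^{(i)}(x)\big)^2\prec\varpi^2/d.\tag{23}$$

For deterministic $x$, (10) now gives $Y(x)-\mathbb EY(x)\prec\varpi d^{-1/2}$.

*Mean of $Y$.* Multiply the data and $g$ coordinatewise by a sign vector $z$, and multiply $a$ by $\chi_S(z)$. This preserves their law and multiplies $u^*$ coordinatewise by $z$. Hence $\mathbb EY$ is a multiple of $f$, with coefficient

$$\sqrt w\;\mathbb E\big[a\nabla\Gamma(u^*)\cdot\dot u^*-a^2\nabla\Gamma(g)\cdot\nabla V_\rho(g)\big].$$

By (21), this is $O_\prec(d^{-1/2})$ if $|S|>k$. If $|S|=k$, then up to the same error it equals

$$\frac bk\,\mathbb E\big[a\nabla\Pi(v)\cdot\dot v-a^2\dot s|\nabla\Pi(g)|^2\big]=\frac bk\,\frac d{dt}\big(\mathbb E[a\gamma(as)^k]-ks\big)=\dot N.$$

This settles deterministic $x$. By (23), the same estimate holds for $Y^{(i)}(x)$. The function $Y^{(i)}$ is independent of $x_i$, so the estimate holds at $x_i$. Applying (23) at $x_i$ transfers it to $Y(x_i)$.

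*Proof for $|S|<k$.* Here $u^*=g+a\nabla V_\alpha(g)$ and $y^T\mathbf K^{-1}y\le1/\lambda_{|S|}\prec n/d$. Hence

$$|\alpha|_K\prec\sqrt{n/d},\qquad|\rho|_K\prec\sqrt n\,\min(\varpi,\varpi^2d^{-1/2}).$$

Lemma 3(a) gives $|u_j^*-g_j|\prec|a_j|d^{-1/2}$, and with (15) it gives (a)–(c). For (d), write

$$\beta^T\dot\varepsilon(\mathcal D^+)=\sum_ja_j^2\,\nabla V_\beta(u_j^*)\cdot\nabla V_\rho(g_j)-\beta^TK(\mathcal D^+,\mathcal D)\rho.$$

By (15) and Lemma 3(b), replacing $u_j^*$ by $g_j$ costs $O_\prec(d^{-1/2})|\beta|_K|\rho|_K$. What remains obeys the same bound, by Lemma 3(b) with $c_j=a_j^2$ and polarization. □

## E Proof of Theorem 1

Fix a small $\epsilon>0$, and put $Q=d^\epsilon$ and $T_1=Q^{11}$. We write $\lesssim$ for an inequality up to a factor $Q^c$, where $c$ depends only on $k$.

Let $r^j$ be the residual of the network trained with neuron $j$ deleted. It is independent of $g_j$. So by Lemma 3(a), w.o.p.,

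$$[r^j-\rho]_{g_j}\le Qw^{-1/2}|r^j-\rho|_K+1/d\qquad\text{for all }j\text{ and }t\le T_1.\tag{24}$$

We work on the event where (24) holds and the $\prec$ bounds of Appendices B and D hold with factor $Q$. The *tube* at time $t$ is the set of weights with $|u_j-u_j^*(t)|\le d^{-1/4}$ for every $j$.

### E.1 The tangent kernel stays positive

Throughout the tube, even with one neuron deleted,

$$\sum_ja_j^2|\nabla V_\beta(u_j)|^2\ge Q^{-10}|\beta|_K^2\qquad\text{for all }\beta.\tag{25}$$

To see this, consider the neurons with $Q^{-3}\le|a_j|\le2Q^{-3}$. W.o.p. they form a fraction $\bar c\asymp Q^{-3}$ of all neurons, and by Lemma 6(a) they satisfy $|u_j-g_j|\le3Q^{-2}$. Summing over them, Lemma 3(b) and (15) give

$$\sum|\nabla V_\beta(g_j)|^2\ge\tfrac12\bar c\,|\beta|_K^2,\qquad\sum|\nabla V_\beta(u_j)-\nabla V_\beta(g_j)|^2=O(Q^{-3})\,\bar c\,|\beta|_K^2.$$

They therefore contribute $\Omega(Q^{-9})|\beta|_K^2$ to (25). By (14), deleting a neuron removes only $O(Q^2/d)|\beta|^2$.

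### E.2 A comparison lemma

**Lemma 7.** *Let $U$ be the gradient flow of the network, possibly with one neuron deleted, and let $r$ be its residual. Let $(\tilde U,\tilde r)$ be a continuously differentiable path with the same initial values, and define its defects by*

$$\zeta_j=\dot{\tilde u}_j-a_j\nabla V_{\tilde r}(\tilde u_j),\qquad\varepsilon=F_{\tilde U}(\mathcal D)+\tilde r-y.$$

*Suppose $U$ and $\tilde U$ lie in the tube on $[0,t_1]$, with $t_1\le T_1$. Let $\Lambda(t)$ and $P(t)$ bound $\|\nabla^2V_{\tilde r}\|$ and $|\nabla V_{\tilde r}|+\|\nabla^2V_{\tilde r}\|$ at all neuron positions in the tube. Suppose that*

$$\int\Lambda\le\log Q,\qquad\int P^2\lesssim1,\qquad\int\big(|\zeta|^2+\dot\varepsilon^T\mathbf K^{-1}\dot\varepsilon\big)\le\Upsilon^2.$$

*Then $\sup|U-\tilde U|^2+\sup|r-\tilde r|^2+\int|r-\tilde r|_K^2\lesssim\Upsilon^2$ on $[0,t_1]$.*

*Proof.* Put $e=U-\tilde U$, $\beta=r-\tilde r$, $E=\sup|e|$ and $B^2=\int|\beta|_K^2$. Then $(F_U-F_{\tilde U})(\mathcal D)=-\beta-\varepsilon$, and

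$$\dot e_j=a_j\nabla V_\beta(u_j)+a_j\big[\nabla V_{\tilde r}(u_j)-\nabla V_{\tilde r}(\tilde u_j)\big]-\zeta_j.\tag{26}$$

By Taylor's theorem, (15) and Lemma 3(b), the sum $\sum_ja_je_j\cdot\nabla V_\beta(u_j)$ differs from $-\beta^T(\beta+\varepsilon)$ by

$$\lesssim\sum_j[\beta]_{g_j}|e_j|^2\lesssim d^{-1/4}|\beta|_K|e|.$$

Take the inner product of (26) with $e_j$, sum over $j$, and discard $-|\beta|^2$. Grönwall's inequality costs a factor $e^{4\int\Lambda}\le Q^4$ and gives

$$E^2\lesssim\Upsilon B+d^{-1/4}BE+\Upsilon E.\tag{27}$$

Next,

$$\frac12\frac d{dt}|\beta|^2=-\sum_ja_j\nabla V_\beta(u_j)\cdot\dot e_j-\sum_ja_j\big[\nabla V_\beta(u_j)-\nabla V_\beta(\tilde u_j)\big]\cdot\dot{\tilde u}_j-\beta^T\dot\varepsilon.$$

Insert (26), and use (25), (15), Lemma 3(b) and $|\dot{\tilde u}_j|\le2P+|\zeta_j|$. The right side is at most

$$-Q^{-10}|\beta|_K^2+Q^c\,|\beta|_K\big(P|e|+|\zeta|+|\mathbf K^{-1/2}\dot\varepsilon|\big).$$

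Integrating gives $\sup|\beta|^2+B^2\lesssim E^2+\Upsilon^2$. Substituting in (27) gives $E^2\lesssim\Upsilon^2+\Upsilon E+d^{-1/4}E^2$. For small $\epsilon$ this forces $E\lesssim\Upsilon$, and the other bounds follow. □

### E.3 Every neuron stays in the tube

Let $U,r$ be the full flow. Let $H(t)$ be the largest value of $|\nabla V_{r-\rho}|+\|\nabla^2V_{r-\rho}\|$ over neuron positions in the tube. Let $t_1$ be the first time at which

$$\max_j|u_j-u_j^*|=\tfrac12d^{-1/4}\qquad\text{or}\qquad\int_0^tH^2=d^{-1/2},$$

with $t_1=T_1$ if neither occurs earlier. We apply Lemma 7 twice on $[0,t_1]$.

First, compare the full flow with $(U^*,\rho)$. Lemma 6 verifies the hypotheses, so

$$\sup|U-U^*|^2+\int|r-\rho|_K^2\lesssim n/d.\tag{28}$$

Second, compare the flow without neuron $j$ to the path formed by the other neurons of $U$ and the residual $r$. The hypotheses on $\Lambda$ and $P$ follow from Lemma 6 and the bound on $\int H^2$. Here $\zeta=0$, and $-\varepsilon$ is the output of neuron $j$. By (14),

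$$|\beta^T\dot\varepsilon|=a_j^2\,|\nabla V_\beta(u_j)\cdot\nabla V_r(u_j)|\lesssim d^{-1/2}P\,|\beta|,$$

so $\Upsilon\lesssim d^{-1/2}$. As long as the reduced flow stays in the tube, it is within $\lesssim d^{-1/2}$ of $U$. It therefore cannot leave the tube before $t_1$, and $\sup|r^j-r|\lesssim d^{-1/2}$.

Write $r-\rho=(r^j-\rho)+(r-r^j)$. By (15), (24) and (14),

$$H\lesssim\max_j[r-\rho]_{g_j}\lesssim w^{-1/2}|r-\rho|_K+1/d.$$

So $\int H^2\lesssim1/d$ by (28). Applying Grönwall's inequality to (26) for a single neuron, with Lemma 6(b) and (c), gives $\max_j|u_j-u_j^*|\lesssim d^{-1/2}$. For small $\epsilon$, neither stopping condition is met. Hence $t_1=T_1$.

### E.4 Convergence and test error

By (25), $|r|$ decays at rate at least $\kappa Q^{-10}$ in the tube, so $|r(T_1)|\le\sqrt n\,e^{-\kappa Q}$. This decay continues while $U$ remains in the tube of time $T_1$. Since $|\dot U|=O(\sqrt n\,|r|)$, the remaining path length is negligible. Thus $U$ never leaves that tube, and it converges to an interpolant.

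It remains to bound $h=F_U-F^*$ at time $T_1$. By (28), (15), Lemma 3(b) and Lemma 6(d),

$$|\beta^Th(\mathcal D^+)|\lesssim\sqrt{n/d}\,|\beta|_K\qquad\text{for all }\beta\in\mathbb R^{2n}.$$

Equivalently, $h(\mathcal D^+)=K(\mathcal D^+,\mathcal D^+)\beta_0$ with $|\beta_0|_K\lesssim\sqrt{n/d}$. Split the kernel at degree $k$. By Lemma 2(a), $h(\mathcal D^+)$ is within $\lesssim\sqrt{n/d}$ of $p(\mathcal D^+)$, for some polynomial $p$ of degree below $k$.

On the training set, $h(\mathcal D)=\rho-r$ is negligible, so $|p(\mathcal D)|\lesssim\sqrt{n/d}$. Lemma 2(b) extends this bound to $p(\mathcal D^+)$, and hence to $h(\mathcal D^+)$. The function $h$ is polynomially bounded and independent of the $n$ extra inputs. Averaging over those inputs gives $\|h\|^2\lesssim1/d$ w.o.p.

Since $\epsilon$ was arbitrary,

$$\big\|\hat f-N_\infty f-(1-N_\infty)\hat f_K\big\|\prec d^{-1/2}.$$

For $|S|\ne k$ we have $N_\infty=0$. For $|S|=k$, Lemma 4 and $\|f-\hat f_K\|\prec1$ give (7). □

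## F Proofs of Corollaries 2 and 3

*Proof of Corollary 2.* The argument for $C\asymp1/n$ in Appendix C is valid throughout the window, so $C/\lambda\to\infty$. By (13) and Parseval's identity for $\sigma'$, we have $K_{\ge k}(x,x)\to\tau$. Equation 3 then gives $C\sim\tau/n$ and $\mathcal E_0\to1$.

Define $s_c$ by $G(s_c)=C/\lambda$. For $k\ge3$, $s_c\to s_*$. For $k=2$, $\log G(s)\sim2\sqrt3\,s$, so $s_c\sim\log(d^2/n)/(2\sqrt3)$. In both cases $w_c\sim\lambda/(kC^2s_c^2)$. With $L=\lambda_w/(\lambda_w+C)$, Equation 6 gives

$$1-L=(1+o(1))\,\frac{s_w}{s_c}\sqrt{\frac w{w_c}},\qquad\frac L{1-L}=\frac{G(s_w)}{G(s_c)}.$$

Pass to a subsequence along which $L$ converges. If the limit is positive, the second identity gives $s_w\ge(1-o(1))s_c$. If the limit is below one, it gives $s_w\le(1+o(1))s_c$. In every case, the first identity then yields $1-L=\min(1,\sqrt{w/w_c})+o(1)$. Equation 8 completes the proof. □

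*Proof of Corollary 3.* (a) Here $\lambda w\asymp1$ and $C/\lambda\asymp1$. By (6), $s_w$ is bounded away from zero, so $R_S$ is bounded away from one when $|S|=k$. By Lemma 1, $\mathcal E_K$ is then bounded away from zero. Both claims follow from Theorem 1.

(b) These values lie in the window and satisfy $w/w_c\to0$. Apply the proof of Corollary 2, taking a union bound over the $D$ parities, each with failure probability at most $d^{-k-1}$. □
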